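# QUEST: Near-Optimal Vertex and Query Complexities for Testing Block Structure in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition property of order $q$ asks whether the vertices of a graph can be split into $q$ blocks whose sizes and pairwise edge counts lie in prescribed intervals. Such properties include clustering, bisection and block-model fitting. They are known to be testable at accuracy $\epsilon$ with $\mathrm{poly}(q/\epsilon)$ queries, but the right polynomial has remained open. We show that $\tilde O(q/\epsilon^2)$ random vertices, and $\tilde O(q^2/\epsilon^2+q/\epsilon^4)$ random pairs among them, suffice to estimate the distance to all partition properties of order $q$ at once. We then prove two lower bounds for testing a single property, both valid for adaptive algorithms. First, $\Omega(q/(\epsilon^2\log q))$ vertices are necessary, which settles the vertex complexity up to logarithmic factors. Second, $(q/\epsilon)^{2-o(1)}$ queries are necessary when $\epsilon\to0$ and $q\ge\epsilon^{-2}$, which settles both exponents of the query complexity in that range.

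## 1 Introduction

A basic task in learning from network data is to decide whether a large graph has a given community structure after seeing only a small part of it. Let $G$ be a simple graph with vertex set $V$, $|V|=n$, and adjacency matrix $A$. A partition $x:V\to[q]$ is summarized by its *quotient* $Q(G,x)=(\alpha,\beta)$, where

$$
\alpha_a=\frac{|x^{-1}(a)|}{n},\qquad \beta_{ab}=\frac1{n^2}\sum_{u\in x^{-1}(a)}\ \sum_{v\in x^{-1}(b)}A(u,v),\qquad a,b\in[q]. \tag{1}
$$

A *partition property of order $q$*, introduced by Goldreich, Goldwasser and Ron [1], specifies a closed interval for each $\alpha_a$ and each $\beta_{ab}$. A graph has the property if one of its quotients lies in all these intervals.

The cost of a tester is measured by the number of vertices it touches (Definition 2.2) and the number of entries of $A$ it reads (Definition 2.3). The number of blocks is often large, and in regularity-type applications it grows with $1/\epsilon$. We therefore ask how the two costs depend jointly on $q$ and $\epsilon$.

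**Contributions.**

**1)** We analyze a non-adaptive **Qu**otient **Est**imation algorithm (QUEST). It approximates the set of all quotients of $G$ using $O(q\log q\cdot\log^2(2/\epsilon)/\epsilon^2)$ vertices and $\tilde O(q^2/\epsilon^2+q/\epsilon^4)$ queries. The number of vertices is nearly linear in $q$, although a property has order $q^2$ constraints.

**2)** We show that some property of order $q$ requires $\Omega(q/(\epsilon^2\log q))$ vertices. The worst-case vertex complexity is therefore $\tilde\Theta(q/\epsilon^2)$.

**3)** We show that some property of order $q$ requires almost $q^2/\epsilon^2$ adaptive queries. For $q\ge\epsilon^{-2}$ and $\epsilon\to0$, QUEST thus has the optimal exponents for both costs.

| Work | Scope | Vertices | Queries |
|---|---|---|---|
| [1] | order $q$ | $(q/\epsilon)^{O(q)}$ | $(q/\epsilon)^{O(q)}$ |
| [2] | order $q$ | $\mathrm{poly}(q/\epsilon)$ | $\mathrm{poly}(q/\epsilon)$ |
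| [7, 8, 9] | Max-Cut and Max-2CSP, fixed $q$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ |
| **Theorem 3.1** | order $q$, upper bound | $\tilde O(q/\epsilon^2)$ | $\tilde O(q^2/\epsilon^2+q/\epsilon^4)$ |
| **Theorems 3.2, 3.3** | order $q$, lower bound | $\Omega(q/(\epsilon^2\log q))$ | $(q/\epsilon)^{2-o(1)}$ $^\dagger$ |

*Table 1: Costs of testing and estimating partition problems. $^\dagger$For $\epsilon\to0$ and $q\ge\epsilon^{-2}$.*

**Related Works.** The testers of [1] have cost exponential in $q$. Shapira and Stagni [2] reduced this to $\mathrm{poly}(q/\epsilon)$ and showed that the cost cannot be subpolynomial in either parameter. To our knowledge, matching exponents were not known. Better bounds are available for semi-homogeneous properties, in which each pair of blocks is required to be empty, required to be complete, or left unconstrained [10, 11]. Sets of quotients and their Hausdorff convergence are studied in graph limit theory [3].

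A parallel line of work estimates the optimum of a single objective. For Max-Cut, $\tilde O(\epsilon^{-4})$ vertices were shown to suffice in [4, 5], and [6] treats the free energy of Markov random fields. Recently, Bender and Krauthgamer [7] obtained $O(\epsilon^{-2})$ vertices for Max-Cut, and Bei and Wu [8] obtained the same for dense CSPs of fixed arity and alphabet. He [9] proved that Max-Cut estimation takes $\Theta(\epsilon^{-4})$ non-adaptive queries, and gave a cubic adaptive lower bound. We do not claim the rate $\epsilon^{-2}$ for fixed $q$ as new. Our subject is its joint behavior with $q$.

Several of our tools have precedents. Convex duality is used for subsampling in [4, 6]. Symmetrization for sample-dependent classes appears in [15]. Rademacher bounds of order $\sqrt q$, up to logarithms, for maxima of $q$ linear functions appear in [16, 17]. Graph isomorphism testing is related to distribution testing in [12, 13], and our query lower bound uses a hidden alignment in the spirit of [12]. Robustly rigid graphs are used to transfer testing lower bounds in [14].

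**Notations.** We write $[q]=\{1,\dots,q\}$ and assume $q\ge2$. The norm $\|\cdot\|_1$ is the sum of the absolute values of all entries, $d_H$ is the associated Hausdorff distance, and $d_{\rm TV}$ is total variation distance. For a signed measure $\lambda$ on $V$, we write $\lambda(f)=\sum_v\lambda(v)f(v)$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\log(q/\epsilon)$.

## 2 Preliminaries

An algorithm knows $n$ and may read entries of $A$ adaptively. The distance between two graphs on $V$ is $\|A-A'\|_1/n^2$. We write $\mathrm{dist}(G,\mathcal P)$ for the distance from $G$ to the nearest graph on $V$ with property $\mathcal P$. If no such graph exists, a tester can always reject, so we ignore this case.

**Definition 2.1 ($\epsilon$-tester).** An $\epsilon$-tester for $\mathcal P$ accepts every $G\in\mathcal P$ with probability at least $2/3$. It rejects every $G$ with $\mathrm{dist}(G,\mathcal P)>\epsilon$ with probability at least $2/3$.

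**Definition 2.2 (Vertex complexity).** This is the maximum number of distinct vertices appearing in the queries, over all $n$ and all inputs.

**Definition 2.3 (Query complexity).** This is the maximum number of entries read, over all $n$ and all inputs.

We denote the set of all quotients of $G$ by $\mathcal Q(G)=\{Q(G,x):x\in[q]^V\}$.

## 3 The QUEST algorithm and its optimality

Algorithm 1 samples vertices, samples pairs among them, and lists the empirical quotient of every labeling.

> **Algorithm 1: QUEST**
>
> 1. **Input:** number of blocks $q$, vertex budget $k$, query budget $m$.
> 2. If $n>k$, draw $v_1,\dots,v_k$ independently and uniformly from $V$. Otherwise set $k=n$ and let $v_1,\dots,v_k$ list $V$.
> 3. Draw $(i_t,j_t)$, $t\in[m]$, independently and uniformly from $[k]^2$. Read $A(v_{i_t},v_{j_t})$.
> 4. For each $x\in[q]^k$, set
> $$\hat\alpha_a(x)=\frac1k\sum_{i=1}^k\mathbf 1\{x_i=a\},\qquad \hat\beta_{ab}(x)=\frac1m\sum_{t=1}^mA(v_{i_t},v_{j_t})\mathbf 1\{x_{i_t}=a,\ x_{j_t}=b\}.$$
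> 5. **Return:** $\hat{\mathcal Q}=\{(\hat\alpha(x),\hat\beta(x)):x\in[q]^k\}$.

The difficulty is that a labeling of the sample may overfit and produce a quotient that $G$ does not have. We transfer each labeling to $V$ by matching, for every block, its size and its total adjacency to each vertex. The dual of this problem has one linear function per block, rather than one per pair of blocks. This is the source of the nearly linear dependence on $q$.

### 3.1 Main results: guarantees for QUEST

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,1)$, and set*

$$
k=\Big\lceil \frac{Cq}{\epsilon^2}\min\Big\{q,\ \log q\cdot\log^2\frac2\epsilon\Big\}\Big\rceil,\qquad m=\Big\lceil\frac{C(q^2+k\log q)}{\epsilon^2}\Big\rceil. \tag{2}
$$

*For every graph $G$, with probability at least $9/10$, both statements below hold.*

*(i) $d_H(\hat{\mathcal Q},\mathcal Q(G))\le\epsilon$.*

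*(ii) For every partition property $\mathcal P$ of order $q$, the set $\hat{\mathcal Q}$ determines $\mathrm{dist}(G,\mathcal P)$ to within $2\epsilon$.*

*In particular, each such property has a non-adaptive $\epsilon$-tester with vertex complexity $\tilde O(q/\epsilon^2)$ and query complexity $\tilde O(q^2/\epsilon^2+q/\epsilon^4)$.*

The proof is in Appendix A.

**Remark 1 (Block-model fitting).** By (i), the optimum over partitions of any $L$-Lipschitz function of the quotient is estimated to within $L\epsilon$. The function may be chosen after seeing the data. For example, the least-squares error of the best $q$-block model is

$$
\min_{x,B}\frac1{n^2}\sum_{u,v}\big(A(u,v)-B_{x(u)x(v)}\big)^2=\min_{(\alpha,\beta)\in\mathcal Q(G)}\sum_{a,b}\psi(\alpha_a\alpha_b,\beta_{ab}),
$$

where $\psi(s,t)=t(1-t/s)_+$ and $\psi(0,t)=0$. On $[0,\infty)^2$, the function $\psi$ is $1$-Lipschitz in each argument. The objective is therefore $2$-Lipschitz, and this error is estimated to within $2\epsilon$.

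**Remark 2 (Computation).** Step 4 enumerates $q^k$ labelings. Our results concern the amount of data read, not the running time.

### 3.2 Lower bounds

**Theorem 3.2 (Vertices).** *There are absolute constants $c,C$ such that for all $q\ge C$ and $\epsilon\le c$, some partition property of order $q$ has no $\epsilon$-tester with vertex complexity below*

$$\frac{c\,q}{\epsilon^2\log q}.$$

This alone gives only a nearly linear bound on queries. Indeed, a tester that could locate the relevant partition might check just a few pairs of blocks. The next result prevents this by making each block a union of $d$ pieces whose alignment is hidden.

**Theorem 3.3 (Queries).** *There are absolute constants $c,C$ such that for all integers $d\ge2$, all $q\ge C4^d$ and all $\epsilon\le c/(d^22^d)$, some partition property of order $q$ has no $\epsilon$-tester with query complexity below*

$$\frac{c\,q^{2-2/d}}{d^4\,4^d\,\epsilon^2}.$$

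Both proofs are in Appendix B. The hard properties depend on $q$ and $\epsilon$, but not on $n$.

**Corollary 1.** *In the worst case over partition properties of order $q$:*

*(i) The vertex complexity is $\tilde\Theta(q/\epsilon^2)$ for all $q\ge C$ and $\epsilon\le c$.*

*(ii) The query complexity is $(q/\epsilon)^{2\pm o(1)}$ as $\epsilon\to0$, uniformly over $q\ge\epsilon^{-2}$.*

*(iii) For fixed $\epsilon$, $O(q^2)$ queries suffice. No bound $f(\epsilon)\,q^{2-\gamma}$ holds for any function $f$ and constant $\gamma>0$.*

*Proof.* The upper bounds follow from (2), and the lower bound in (i) is Theorem 3.2. For (ii), apply Theorem 3.3 with $d=\lceil\sqrt{\log(1/\epsilon)}\rceil$. For (iii), fix $d>\max\{2,2/\gamma\}$ and $\epsilon=c/(d^22^d)$, and let $q\to\infty$. ∎

## 4 Conclusion

We determined the vertex complexity of testing partition properties up to logarithmic factors. We also determined the exponents of the query complexity for $q\ge\epsilon^{-2}$. One non-adaptive algorithm attains both, and it handles all properties of a given order from the same sample. Two gaps remain. The exact logarithmic and subpolynomial factors are undetermined, and for $1\ll q\ll\epsilon^{-2}$ we do not know whether the query term $q/\epsilon^4$ is necessary.

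## References

[1] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[2] A. Shapira, H. Stagni. A tight bound for testing partition properties. *SODA*, 2024.

[3] C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs II. *Ann. Math.*, 2012.

[4] N. Alon, W. F. de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.

[5] M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 2007.

[6] V. Jain, F. Koehler, E. Mossel. The vertex sample complexity of free energy is polynomial. *COLT*, 2018.

[7] I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

[8] X. Bei, W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

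[9] S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

[10] N. Fiat, D. Ron. On efficient distance approximation for graph properties. *SODA*, 2021.

[11] E. Blais, C. Seth. New graph and hypergraph container lemmas with applications in property testing. *STOC*, 2024.

[12] E. Fischer, A. Matsliah. Testing graph isomorphism. *SIAM J. Comput.*, 2008.

[13] S. Chakraborty, A. Ghosh, G. Mishra, S. Sen. Interplay between graph isomorphism and earth mover's distance in the query and communication worlds. *RANDOM*, 2021.

[14] O. Goldreich, A. Wigderson. Robustly self-ordered graphs: constructions and applications to property testing. *CCC*, 2021.

[15] A. Cannon, J. M. Ettinger, D. Hush, C. Scovel. Machine learning with data dependent hypothesis classes. *JMLR*, 2002.

[16] C. Fefferman, S. Mitter, H. Narayanan. Testing the manifold hypothesis. *J. AMS*, 2016.

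[17] D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[18] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[21] G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

[22] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.

[23] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

# Appendix

Appendix A proves Theorem 3.1. Appendix B proves Theorems 3.2 and 3.3. Appendix C states the published results that we use.

## A Proofs of the guarantees for QUEST

A *fractional partition* of a probability measure $\lambda$ on $V$ is a tuple $\xi=(\xi_1,\dots,\xi_q)$ of nonnegative measures with sum $\lambda$. For tuples of signed measures, put

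$$
\alpha(\xi)_a=\xi_a(V),\qquad B(\xi,\xi')_{ab}=\sum_{u,v}A(u,v)\xi_a(u)\xi'_b(v),\qquad Q(\xi)=(\alpha(\xi),B(\xi,\xi)).
$$

Let $\mathcal Q^*(\lambda)$ be the set of all $Q(\xi)$ as $\xi$ ranges over the fractional partitions of $\lambda$.

A list $w=(w_1,\dots,w_\ell)$ of vertices has an empirical measure $\lambda_w$. Each labeling $x\in[q]^\ell$ gives the fractional partition $\xi^x_a=\ell^{-1}\sum_{i:x_i=a}\delta_{w_i}$ of $\lambda_w$. Write $\mathcal Q(w)=\{Q(\xi^x):x\in[q]^\ell\}$. If $w$ lists $V$, then $\mathcal Q(w)=\mathcal Q(G)$.

### A.1 Preliminary lemmas

**Lemma A.1 (Rounding).** *If $\ell\ge q$, then $d_H(\mathcal Q(w),\mathcal Q^*(\lambda_w))\le6\sqrt{q/\ell}$.*

*Proof.* The first set is contained in the second. Given a fractional partition $\xi$, label each $i$ independently, with $\Pr(x_i=a)=\xi_a(w_i)/\lambda_w(w_i)$. Since $A$ has zero diagonal, $\mathbb EQ(\xi^x)=Q(\xi)$.

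Write $\alpha=\alpha(\xi)$. The variance of $\alpha(\xi^x)_a$ is at most $\alpha_a/\ell$. In the variance of $B(\xi^x,\xi^x)_{ab}$, only pairs of terms sharing an index contribute. Bounding each covariance by the expected product gives

$$
\operatorname{Var}B(\xi^x,\xi^x)_{ab}\le2\alpha_a\alpha_b\Big(\frac{\alpha_a+\alpha_b}{\ell}+\frac1{\ell^2}\Big),
$$

where the factor $2$ covers the case $a=b$. Sum the standard deviations and use $\sum_a\sqrt{\alpha_a}\le\sqrt q$:

$$
\mathbb E\|Q(\xi^x)-Q(\xi)\|_1\le\sqrt{q/\ell}+\sqrt2\big(2\sqrt{q/\ell}+q/\ell\big)\le6\sqrt{q/\ell}.
$$

Some labeling attains this bound. ∎

**Lemma A.2 (Sampling pairs).** *Conditionally on $v_1,\dots,v_k$,*

$$
\mathbb E\max_{x\in[q]^k}\|\hat\beta(x)-B(\xi^x,\xi^x)\|_1\le\sqrt{2(k\log q+q^2)/m}.
$$

*Proof.* The maximum equals $\max_{x,J}\langle J,\hat\beta(x)-B(\xi^x,\xi^x)\rangle$ over $J\in\{\pm1\}^{q\times q}$. Each of these $q^k2^{q^2}$ variables is a centered average of $m$ independent terms in $[-1,1]$. It is therefore sub-Gaussian with variance proxy $1/m$, and the sub-Gaussian maximal inequality applies. ∎

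**Lemma A.3 (Maxima of linear functions).** *Let $z_1,\dots,z_k$ lie in a Euclidean unit ball $\mathbb B$, and let $\sigma_i$ be independent uniform signs. If $\rho=\sqrt{q\log q/k}\le1$, then*

$$
\mathbb E\sup_{\theta_1,\dots,\theta_q\in\mathbb B}\Big|\frac1k\sum_{i=1}^k\sigma_i\max_a\langle\theta_a,z_i\rangle\Big|\le R_k:=C\min\Big\{\frac q{\sqrt k},\ \rho\log\frac e\rho\Big\}.
$$

*Proof.* The class contains the zero function, so we may drop the absolute value at the cost of a factor $2$. The maximum is $1$-Lipschitz on Euclidean $\mathbb R^q$. Lemma C.1 therefore bounds the one-sided expectation by

$$\frac{\sqrt2}k\sum_a\mathbb E\Big\|\sum_i\sigma_{ia}z_i\Big\|_2\le\frac{\sqrt2\,q}{\sqrt k}.$$

For the second bound, let $p=\max\{2,\log q\}$ and $\|\theta\|_*=(k^{-1}\sum_i|\langle\theta,z_i\rangle|^p)^{1/p}$. A standard Gaussian vector $g$ satisfies $\mathbb E\|g\|_*\le\sqrt p$. By Lemma C.2, $\mathbb B$ has an $s$-net in this seminorm of log-cardinality at most $Cp/s^2$. If $\|\theta_a-\theta_a'\|_*\le s$ for every $a$, then

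$$
\Big(\frac1k\sum_i\big|\max_a\langle\theta_a,z_i\rangle-\max_a\langle\theta'_a,z_i\rangle\big|^2\Big)^{1/2}\le\Big(\sum_a\|\theta_a-\theta_a'\|_*^p\Big)^{1/p}\le es.
$$

The class of maxima thus has empirical $L^2$ metric entropy at most $Cq\log q/s^2$ at scale $s$. Apply Lemma C.3 with cutoff $\rho$. ∎

### A.2 Proof of main results: QUEST

For a nonnegative measure $\nu$ on $V$, define

$$
\mathcal F_\nu=\Big\{u\mapsto y_0+\sum_v\nu(v)y(v)A(u,v):\ |y_0|\le1,\ \|y\|_\infty\le1\Big\},\qquad 
\mathcal H_\nu=\Big\{\max_{a\in[q]}f_a:\ f_a\in\mathcal F_\nu\Big\}.
$$

Both classes grow when $\nu$ increases pointwise.

**Lemma A.4 (Transfer of partitions).** *For probability measures $\lambda,\lambda'$ on $V$,*

$$
d_H(\mathcal Q^*(\lambda),\mathcal Q^*(\lambda'))\le\sup_{h\in\mathcal H_{\lambda+\lambda'}}|\lambda(h)-\lambda'(h)|.
$$

*Proof.* Put $\nu=\lambda+\lambda'$. Let $\xi,\xi'$ be fractional partitions of $\lambda,\lambda'$, and let $\delta=\xi-\xi'$. We have

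$$B(\xi,\xi)-B(\xi',\xi')=B(\delta,\xi)+B(\xi',\delta).$$

Use the symmetry of $A$, together with $\sum_b\xi_b=\lambda$ and $\sum_b\xi_b'=\lambda'$, to get

$$
\|Q(\xi)-Q(\xi')\|_1\le\sum_a\Big(|\delta_a(V)|+\sum_v\nu(v)\Big|\sum_uA(u,v)\delta_a(u)\Big|\Big)=\max_{f\in\mathcal F_\nu^q}\sum_a\delta_a(f_a).
$$

Fix $\xi$ and minimize over $\xi'$. The last sum is affine in each of $\xi'$ and $f$, and both range over compact convex sets. By the minimax theorem,

$$
\min_{\xi'}\max_f\sum_a\delta_a(f_a)=\max_f\Big[\sum_a\xi_a(f_a)-\lambda'(\max_af_a)\Big]\le\max_f\ (\lambda-\lambda')(\max_af_a).
$$

Exchanging $\lambda$ and $\lambda'$ gives the other direction. ∎

**Lemma A.5 (Sampling vertices).** *Let $\mu$ be uniform on $V$, and let $\hat\mu$ be the empirical measure of $k\ge q\log q$ independent draws from $\mu$. Then $\mathbb E\,d_H(\mathcal Q^*(\hat\mu),\mathcal Q^*(\mu))\le8R_k$.*

*Proof.* Draw an independent sample $v'_1,\dots,v'_k$ with empirical measure $\hat\mu'$, and put $\nu=\mu+\hat\mu+\hat\mu'$. By Lemma A.4, Jensen's inequality and the inclusion $\mathcal H_{\mu+\hat\mu}\subseteq\mathcal H_\nu$, the expectation is at most

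$$\mathbb E\sup_{h\in\mathcal H_\nu}|\hat\mu(h)-\hat\mu'(h)|.$$

Swapping $v_i$ and $v_i'$ changes neither $\nu$ nor the joint law of the samples. The last quantity therefore equals

$$
\mathbb E\sup_{h\in\mathcal H_\nu}\Big|\frac1k\sum_i\sigma_i\big(h(v_i)-h(v_i')\big)\Big|\le2\,\mathbb E\sup_{h\in\mathcal H_\nu}\Big|\frac1k\sum_i\sigma_ih(v_i)\Big|.
$$

Condition on both samples. Every $f\in\mathcal F_\nu$ has the form $f(u)=4\langle\theta,z(u)\rangle$, where

$$
z(u)=\tfrac12\big(1,(\sqrt{\nu(v)}A(u,v))_v\big),\qquad\theta=\tfrac12\big(y_0,(\sqrt{\nu(v)}\,y(v))_v\big).
$$

Both vectors have norm at most $1$, since $\nu(V)=3$. Lemma A.3 completes the proof. ∎

**Lemma A.6 (Distance as a function of the quotient).** *Let $\mathcal K$ be the set of quotients of $n$-vertex graphs that satisfy the intervals of $\mathcal P$. Define*

$$\Psi(\alpha,\beta)=\min_{(\alpha',\beta')\in\mathcal K}\big(2\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1\big).$$

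*Then $\Psi$ is $2$-Lipschitz and $\mathrm{dist}(G,\mathcal P)=\min_{\mathcal Q(G)}\Psi$.*

*Proof.* The Lipschitz bound follows from the triangle inequality. If $x$ witnesses $G'\in\mathcal P$, then $\Psi(Q(G,x))\le\|A-A'\|_1/n^2$. This proves $\min\Psi\le\mathrm{dist}(G,\mathcal P)$.

Conversely, let $Q(G,x)=(\alpha,\beta)$ and $(\alpha',\beta')\in\mathcal K$. Move $n\|\alpha-\alpha'\|_1/2$ vertices to obtain block sizes $\alpha'$. At most a fraction $\|\alpha-\alpha'\|_1$ of the ordered pairs change cells, so $\beta$ changes by at most $2\|\alpha-\alpha'\|_1$. Now add or delete edges in each cell until its count is $n^2\beta'_{ab}$. This is possible because $(\alpha',\beta')$ is the quotient of an $n$-vertex graph. The edits cost at most $2\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1$. ∎

**Proof of Theorem 3.1.** Suppose first that $n>k$. Compare the sets

$$\hat{\mathcal Q},\quad \mathcal Q(v_1,\dots,v_k),\quad \mathcal Q^*(\hat\mu),\quad \mathcal Q^*(\mu),\quad \mathcal Q(G)$$

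in this order, using Lemmas A.2, A.1, A.5 and A.1. This gives

$$
\mathbb E\,d_H(\hat{\mathcal Q},\mathcal Q(G))\le\sqrt{2(k\log q+q^2)/m}+12\sqrt{q/k}+8R_k.
$$

If $n\le k$, only the first term is present. With a large enough constant in (2), the bound is at most $\epsilon/10$. Markov's inequality gives (i).

On the same event, Lemma A.6 shows that $\min_{\hat{\mathcal Q}}\Psi$ is within $2\epsilon$ of $\mathrm{dist}(G,\mathcal P)$, which is (ii). To test $\mathcal P$, run QUEST at accuracy $\epsilon/5$ and accept if this estimate is at most $\epsilon/2$. ∎

## B Proofs of the lower bounds

Let $N$ be the largest power of $5$ below $q$, so that $N\ge q/5$. Our properties use at most $N+1$ blocks, and all other blocks are required to be empty.

Both constructions use the Paley graph on $\mathbb F_N$, in which $a\sim b$ if $a-b$ is a nonzero square. In particular, $a\not\sim a$. Write $H$ for its adjacency matrix, $E$ for its edge set, and $M=|E|=N(N-1)/4$. We use three standard facts.

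* Every degree is $(N-1)/2$, and two distinct vertices have at most $(N-1)/4$ common neighbors.
* On $\mathbf 1^\perp$, the eigenvalues of $H$ are $(-1\pm\sqrt N)/2$. Hence $\|Hr\|_2\le\sqrt N\|r\|_2$ for $r\perp\mathbf 1$.
* The maps $z\mapsto sz+t$, with $s$ a nonzero square, form a group $\Gamma$ of automorphisms that is transitive on $E$.

### B.1 Proof of Theorem 3.2

Define a property $\mathcal P_\tau$ as follows. It has a block of size at most $1/N$ for each $a\in\mathbb F_N$, and a spare block of size at most $\tau$. It requires $\beta_{ab}=0$ for all $a,b\in\mathbb F_N$ with $a\not\sim b$. There are no other constraints.

Give every vertex a *type* in $\mathbb F_N$, and join two vertices when their types are adjacent. Call this graph $G$. Let $\hat p$ be the empirical distribution of types, let $U$ be uniform on $\mathbb F_N$, and put

$$t=d_{\rm TV}(\hat p,U)=\sum_z(\hat p_z-1/N)_+.$$

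**Lemma B.1.** *If $t+N/n\le\tau$, then $G\in\mathcal P_\tau$. If $t,\tau\le1/20$, then $\mathrm{dist}(G,\mathcal P_\tau)\ge(t-\tau)/20$.*

*Proof.* For the first claim, put up to $\lfloor n/N\rfloor$ vertices of type $z$ in block $z$. At most $nt+N$ vertices remain for the spare block.

For the second claim, fix any partition that obeys the size constraints. Let $c(z,a)$ be the fraction of all vertices that are adjacent to type $z$ and lie in a non-spare block $b\not\sim a$.

Take $a\ne a'$. A neighbor of type $z$ that is counted in neither $c(z,a)$ nor $c(z,a')$ lies in the spare block or in a block adjacent to both $a$ and $a'$. The neighbors of type $z$ have mass at least $(N-1)/(2N)-t$. Hence

$$
c(z,a)+c(z,a')\ge\frac{N-1}{2N}-t-\tau-\frac{N-1}{4N}\ge\frac1{10}.
$$

Each type therefore has at most one block with $c(z,a)<1/20$, and that block holds mass at most $1/N$. It follows that vertices of total mass at least $t-\tau$ lie in non-spare blocks with $c(z,a)\ge1/20$. They account for at least $n^2(t-\tau)/20$ forbidden nonzero entries of $A$, all of which must be deleted. ∎

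Put $\delta=2000\epsilon$, $\delta'=\delta/40$ and $\tau=5\delta'/4$. Suppose $\mathcal P_\tau$ has an $\epsilon$-tester with vertex complexity $k$. We use it to distinguish $d_{\rm TV}(p,U)\le\delta$ from $d_{\rm TV}(p,U)\ge2\delta$, given samples from $p$.

Draw the types independently from $p'=\frac{39}{40}U+\frac1{40}p$. Note that $d_{\rm TV}(p',U)=d_{\rm TV}(p,U)/40$. Take $n$ so large that, for every $p$, we have $d_{\rm TV}(\hat p,p')+N/n\le\delta'/4$ with probability at least $0.99$. On this event $t,\tau\le1/20$. Lemma B.1 then gives $G\in\mathcal P_\tau$ in the first case, and $\mathrm{dist}(G,\mathcal P_\tau)\ge\delta'/40>\epsilon$ in the second.

A type need only be drawn when its vertex is first touched. The simulation thus uses at most $k$ samples from $p$, and it succeeds with probability at least $0.65$. A majority vote over a constant number of runs succeeds with probability $9/10$. Lemma C.4 gives $k=\Omega(N/(\delta^2\log N))$, as required. ∎

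### B.2 Proof of Theorem 3.3

Set $\eta=2\cdot10^4\,d^22^d\epsilon$. With suitable constants in the theorem, $\eta\le1/4$ and $N\ge C'4^d$, where $C'$ is as large as we need.

**The property.** The blocks are indexed by $\mathbb F_N$, and each must have size exactly $1/N$. We require $\beta_{ab}\le\bar\beta_{ab}$, where

$$
\bar\beta_{ab}=\frac{d/2+\eta(d-1)}{(dN)^2}\ \text{ if }a\sim b,\qquad\bar\beta_{ab}=0\ \text{ otherwise}.
$$

Call this property $\mathcal P$. The function $\mathrm{viol}(\beta)=\sum_{a,b}(\beta_{ab}-\bar\beta_{ab})_+$ is $1$-Lipschitz.

**The graphs.** Let $n$ be a large multiple of $dN$. Split $V$ into $dN$ equal classes, known to the tester, with types $(i,z)\in[d]\times\mathbb F_N$. We call $i$ the *layer*. Given signs $S_i(e)\in\{\pm1\}$ for $i\in[d]$ and $e\in E$, put

$$
W_i(y,z)=\tfrac12+\eta S_i(\{y,z\})\ \text{ if }y\sim z,\qquad W_i(y,z)=0\ \text{ otherwise}.
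$$

Join vertices of types $(i,y)$ and $(i,z)$ independently with probability $W_i(y,z)$. There are no edges between layers. We use two distributions of signs.

* **Null:** all signs are independent and uniform.
* **Planted:** draw $g_1,\dots,g_d$ independently and uniformly from $\Gamma$. The signs are uniform subject to $\prod_iS_i(g_ie)=-1$ for every $e\in E$.

For a partition with equal block sizes, let $X_i(z,a)$ be the fraction of type $(i,z)$ placed in block $a$. Each $X_i$ is nonnegative, with row sums $1$ and column sums at most $d$. Call such a matrix *admissible*. Given the signs, the expected edge part of the quotient is

$$
\beta(X)=\frac1{(dN)^2}\sum_{i=1}^dX_i^\top W_iX_i. \tag{3}
$$

Let $\zeta=\min\{\epsilon/2,\eta/(dN)^2\}$. For large $n$, with probability at least $0.99$, every such partition has edge part within $\zeta$ of (3) in $\|\cdot\|_1$. To see this, pair the deviation with a fixed sign matrix. Hoeffding's inequality bounds the probability that it exceeds $\zeta$ by $e^{-c\zeta^2n^2}$. A union bound over $N^n$ partitions and $2^{N^2}$ sign matrices gives the claim. Call this event $\mathcal E$.

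#### B.2.1 Separation of the two distributions

The first lemma shows that the zero constraints force each layer to be placed by a near-permutation.

**Lemma B.2 (Rigidity).** *Let $N\ge400d^2$, let $X$ be admissible, and put*

$$\omega(X)=\frac1{N^2}\sum_{z\sim y}\ \sum_{a\not\sim b}X(z,a)X(y,b),$$

*with both sums over ordered pairs. Then some permutation matrix $P$ satisfies $\|X-P\|_1\le160N\omega(X)$.*

*Proof.* Define

$$
c(z,a)=\frac1N\sum_{y\sim z}\sum_{b\not\sim a}X(y,b),\qquad r(a)=\sum_zX(z,a).
$$

Then $\sum_{z,a}X(z,a)c(z,a)=N\omega(X)$. Let $f(a)$ minimize $c(\cdot,a)$. Define $\kappa$ by

$$
\kappa N=\sum_a\big(r(a)-X(f(a),a)\big)=\sum_a\big(1-X(f(a),a)\big).
$$

Both sums have nonnegative terms, so $\|r-\mathbf 1\|_1\le2\kappa N$. Since $|r(a)-1|\le d$, we get $\|r-\mathbf 1\|_2^2\le2d\kappa N$.

Call $a$ *heavy* if $(H(r-\mathbf 1))(a)>N/10$. Since $r-\mathbf 1\perp\mathbf 1$, the number of heavy blocks is at most $100\|r-\mathbf 1\|_2^2/N\le200d\kappa$. Their columns carry total mass at most $200d^2\kappa$.

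Now let $a$ be non-heavy and $z\ne f(a)$. At least $3(N-1)/4$ types are adjacent to $z$ or to $f(a)$. The blocks adjacent to $a$ hold total mass $(Hr)(a)\le(N-1)/2+N/10$. Therefore

$$
2c(z,a)\ge c(z,a)+c(f(a),a)\ge\frac{N-1}{4N}-\frac1{10}\ge\frac1{10}.
$$

Summing $X(z,a)$ over all pairs with $z\ne f(a)$ gives $\kappa N\le200d^2\kappa+20N\omega(X)$. Hence $\kappa\le40\,\omega(X)$.

The pairs $(f(a),a)$ with $X(f(a),a)>1/2$ form a matching, because rows sum to $1$. Extend it to a permutation $\pi$ from types to blocks, with matrix $P$. For every $a$,

$$1-X(\pi^{-1}a,a)\le2\big(1-X(f(a),a)\big).$$

Thus $\|X-P\|_1=2\sum_a(1-X(\pi^{-1}a,a))\le4\kappa N\le160N\omega(X)$. ∎

**Lemma B.3 (Separation).** *For large $n$, a planted graph has $\mathcal P$ with probability at least $0.99$. A null graph satisfies $\mathrm{dist}(G,\mathcal P)>\epsilon$ with probability at least $0.98$.*

*Proof.* *Planted case.* Let block $a$ consist of the types $(i,g_ia)$ for $i\in[d]$. The zero constraints hold exactly, since each $g_i$ is an automorphism. For every edge $e$, the parity constraint gives $\sum_iS_i(g_ie)\le d-2$. So (3) is below $\bar\beta_{ab}$ by at least $\eta/(dN)^2$ whenever $a\sim b$. Hence $G\in\mathcal P$ on $\mathcal E$.

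*Null case, permutations.* Put $\gamma=\eta2^{-d}/(10d^2)=2000\epsilon$. We show that, with probability at least $0.99$, every tuple $P=(P_1,\dots,P_d)$ of permutation matrices satisfies

$$\mathrm{viol}(\beta(P))\ge\gamma. \tag{4}$$

Let $\pi_i$ be the corresponding permutations, and let $E_\pi=\{e\in E:\pi_i^{-1}e\in E\text{ for all }i\}$.

Suppose $|E_\pi|<M/2$. Then for some $i$, more than $M/(2d)$ edges have a non-edge as preimage under $\pi_i$. Equally many edges have a non-edge as image. Since $W_i\ge1/4$ on edges,

$$\mathrm{viol}(\beta(P))\ge\frac{M}{4d(dN)^2}\ge\frac1{20d^3}\ge\gamma.$$

Suppose instead that $|E_\pi|\ge M/2$. Count the edges $e\in E_\pi$ with $S_i(\pi_i^{-1}e)=1$ for all $i$. This count is binomial with parameters $|E_\pi|$ and $2^{-d}$. By a Chernoff bound, it is at least $M2^{-d}/4$, except with probability $\exp(-M2^{-d}/16)$. Each counted edge contributes $2\eta/(dN)^2$ to the violation, which gives (4). There are at most $\exp(dN\log N)$ tuples. Since $N\ge C'4^d$, the union bound is below $0.01$.

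*Null case, arbitrary partitions.* Given admissible $X_1,\dots,X_d$, choose $P_i$ by Lemma B.2. The zero constraints alone give

$$\mathrm{viol}(\beta(X))\ge\frac1{4d^2}\sum_i\omega(X_i).$$

The entries of $W_i$ lie in $[0,1]$, and the rows of $X_i$ and $P_i$ sum to $1$. Hence

$$
\|\beta(X)-\beta(P)\|_1\le\frac{2N}{(dN)^2}\sum_i\|X_i-P_i\|_1\le\frac{320}{d^2}\sum_i\omega(X_i)\le1280\,\mathrm{viol}(\beta(X)).
$$

Together with (4), this yields $\mathrm{viol}(\beta(X))\ge\gamma/1281>3\epsilon/2$. On $\mathcal E$, every partition of $G$ with equal block sizes then has violation greater than $\epsilon$. Changing $\epsilon n^2$ entries of $A$ reduces a violation by at most $\epsilon$, so $\mathrm{dist}(G,\mathcal P)>\epsilon$. ∎

#### B.2.2 Indistinguishability under adaptive queries

Put $\Lambda=M^{1-1/d}/200$, which is at least $1$. Suppose an $\epsilon$-tester for $\mathcal P$ makes at most $T\le\Lambda/(40\eta^2)$ queries. We may assume that it never repeats an unordered pair. Each answer is then either identically zero or a fresh coin with success probability $\frac12+\eta S_i(e)$, for a pair $(i,e)$ determined by the query. We include the tester's random seed in its transcript.

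**A potential function.** Under the null law $\mathbb P_0$, the likelihood of a transcript factors over the signs. The signs therefore remain independent given the transcript. Let $\bar S_i(e)$ be their conditional means, and define

$$\Phi_i=\sum_{e\in E}\bar S_i(e)^2,\qquad\Phi=\sum_i\Phi_i.$$

A query changes at most one conditional mean. If its answer is coded as $Y\in\{\pm1\}$, this mean moves from $s$ to $s'=(s+2\eta Y)/(1+2\eta sY)$. The answer has conditional law $\Pr(Y=y)=(1+2\eta sy)/2$. Hence the expected increase of $\Phi$ is

$$
\mathbb E(s'-s)^2=\frac{4\eta^2(1-s^2)^2}{1-4\eta^2s^2}\le4\eta^2.
$$

Modify the tester so that it stops and accepts as soon as $\Phi\ge\Lambda$. This rule depends only on the transcript, so it defines an algorithm on every input. By Markov's inequality, it fires under $\mathbb P_0$ with probability at most $4\eta^2T/\Lambda\le0.1$. One query raises $\Phi$ by at most $1$, so the final transcript always satisfies $\Phi\le2\Lambda$.

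By Lemma B.3, the modified tester accepts a null graph with probability at most $1/3+0.12$. It accepts a planted graph with probability at least $2/3-0.01$. Its two transcript laws are thus at total variation distance at least $0.2$. We now show that this is impossible.

**The likelihood ratio.** Fix $g=(g_1,\dots,g_d)$, and let $\mathbb P_g$ be the corresponding planted transcript law. The planted signs have density $\prod_{e}\big(1-\prod_iS_i(g_ie)\big)$ with respect to the null signs. Different factors involve disjoint sets of signs. By conditional independence,

$$
L_g:=\frac{d\mathbb P_g}{d\mathbb P_0}=\prod_{e\in E}(1-Z_e),\qquad Z_e=\prod_{i=1}^d\bar S_i(g_ie).
$$

For $e\ne e'$, the product $Z_eZ_{e'}$ is the conditional mean of a product of $2d$ distinct signs. Hence $\mathbb E_0Z_eZ_{e'}=0$.

We also have

$$(1-L_g)_+\le\Big|\sum_eZ_e\Big|+4\sum_eZ_e^2.$$

This is immediate if $\sum_eZ_e^2\ge1/4$. Otherwise it follows from $1-L_g\le-\log L_g$ and from $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. Writing $s_g=\mathbb E_0\sum_eZ_e^2$, we obtain

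$$
d_{\rm TV}(\mathbb P_0,\mathbb P_g)=\mathbb E_0(1-L_g)_+\le\sqrt{s_g}+4s_g. \tag{5}
$$

**Averaging over the alignment.** The null transcript does not depend on $g$. For each fixed $e$, the edges $g_1e,\dots,g_de$ are independent and uniform in $E$. By the AM–GM inequality,

$$
\mathbb E_gs_g=\mathbb E_0\Big[M\prod_{i=1}^d\frac{\Phi_i}M\Big]\le M^{1-d}\Big(\frac{2\Lambda}d\Big)^d=(100d)^{-d}\le\frac1{40000}.
$$

By (5) and Jensen's inequality, the null and planted transcript laws are at distance less than $0.01$. This is a contradiction. Therefore

$$
T>\frac{\Lambda}{40\eta^2}=\frac{M^{1-1/d}}{8000\,\eta^2}\ge\frac{c\,q^{2-2/d}}{d^4\,4^d\,\epsilon^2}.\qquad∎
$$

## C Useful lemmas

Below, $\sigma_i$ and $\sigma_{ia}$ are independent uniform signs.

**Lemma C.1 (Vector contraction [18]).** *Let $\psi:\mathbb R^q\to\mathbb R$ be $1$-Lipschitz in the Euclidean norm, and let $\mathcal F$ be a bounded class of maps $[k]\to\mathbb R^q$. Then*

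$$\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_i\psi(f(i))\le\sqrt2\,\mathbb E\sup_{f\in\mathcal F}\sum_{i,a}\sigma_{ia}f_a(i).$$

**Lemma C.2 (Dual Sudakov inequality of Pajor and Tomczak-Jaegermann; see [19, Section 3.3]).** *Let $\|\cdot\|_*$ be a seminorm on a Euclidean space, and let $g$ be a standard Gaussian vector. The Euclidean unit ball has an $s$-net in $\|\cdot\|_*$ of log-cardinality at most $C(\mathbb E\|g\|_*/s)^2$.*

**Lemma C.3 (Truncated Dudley bound; see [20]).** *Let $\mathcal H$ be a class of maps $[k]\to[-1,1]$, with covering numbers $\mathcal N(s)$ in the normalized $L^2$ norm. For every $\rho\in(0,1]$,*

$$\mathbb E\sup_{h\in\mathcal H}\frac1k\sum_i\sigma_ih(i)\le C\Big(\rho+\frac1{\sqrt k}\int_\rho^1\sqrt{\log\mathcal N(s)}\,ds\Big).$$

**Lemma C.4 (Tolerant uniformity testing [23]; see also [21, 22]).** *There are absolute constants $c,C$ such that the following holds for $N\ge C$ and $0<\delta\le c$. Let $U$ be uniform on $N$ points. Distinguishing $d_{\rm TV}(p,U)\le\delta$ from $d_{\rm TV}(p,U)\ge2\delta$ with success probability $9/10$ requires at least $cN/(\delta^2\log N)$ independent samples from $p$.*
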